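# A Short Proof of the Stopping Rule for Finite-Difference Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given of the stopping rule of Wada and Fujisaki for finite-difference stochastic approximation (FDSA) of a convex quadratic function. The squared bias and the variance of the iterate satisfy scalar recursions of the same form, and a single three-line induction bounds both. The assumptions and all constants of the rule are unchanged. No transition matrix, covariance matrix, or estimate of a sum or product is needed.

## 1 Introduction

*Finite-difference stochastic approximation* (FDSA) [1, 2] minimizes a function that can be observed only through noisy values. It is a gradient method in which difference quotients replace the gradient. To use it, one must decide when to stop. For convex quadratic functions, Wada and Fujisaki [3] gave an explicit number of iterations after which a prescribed accuracy holds with a prescribed probability. Their result followed a rule for linear equations [4]. Their proof solves the recursions for the mean and the covariance matrix of the error, and then estimates the two solutions separately by means of exponentials and integrals.

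This paper proves the same theorem without solving either recursion. We keep from [3] the splitting of the error into its mean and its fluctuation, and the final use of Markov's inequality. Everything between these two steps is replaced by one induction.

Bounding such recursions directly is a classical idea. It goes back to Chung [5], and inductive proofs appear in [6] for stochastic gradient methods and in [7] for the Kiefer–Wolfowitz algorithm. The closest general statement known to us is the non-asymptotic Chung lemma of Jiang, Li, Milzarek, and Qiu [8], whose direct application gives a larger constant than the rule allows. Our contribution is an induction step that yields both constants of [3] exactly, from the first iteration on. Wada and Fujisaki also have a later article on stopping rules [9]. We have not had access to it, and our comparisons refer to [3].

Section 2 states the theorem. Section 3 proves it and compares the argument with earlier ones. Section 4 gives an example, and Section 5 concludes.

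## 2 Problem Settings and Main Results

The function to be minimized is

$$f(x) \doteq \frac12 x^T H x + h^T x + d, \qquad x\in\mathbb R^n,$$

where $H=H^T$, $h$, and $d$ are unknown and $I/2\preceq H\preceq I$. Its minimizer is $x^*=-H^{-1}h$. Starting from a fixed $x_1\in\mathbb R^n$, FDSA computes

$$x_{k+1}=x_k-a_k\tilde g_k,\qquad \tilde g_{k,i}=\frac{y_{k,i}^+-y_{k,i}^-}{2c_k},\qquad y_{k,i}^\pm=f(x_k\pm c_k\psi_i)+\epsilon_{k,i}^\pm, \tag{1}$$

where $\psi_1,\dots,\psi_n$ is the standard basis, $a_k=k^{-1}$, and $c_k=k^{-1/6}$. The noise variables $\epsilon^\pm_{k,i}$ are independent and identically distributed, with mean zero and variance $\sigma^2<\infty$. We write $\|\cdot\|$ for the Euclidean norm.

**Theorem 1** (Wada and Fujisaki [3]) Let $\alpha,\beta\in(0,\infty)$ and $\gamma\in(0,1)$, and let $\bar k\in\mathbb N$ satisfy

$$\bar k\ge\max\{\tau_1,\tau_2\},\qquad \tau_1\doteq\frac1{\alpha^2},\qquad \tau_2\doteq\left(\frac{3n\sigma^2}{2\beta^2\gamma}\right)^{3/2}. \tag{2}$$

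Then, for every $x_1\in\mathbb R^n$,

$$\mathbb P\bigl(\|x_{\bar k}-x^*\|\le\alpha\|x_1-x^*\|+\beta\bigr)\ge1-\gamma. \tag{3}$$

Here $\alpha$ is the fraction of the initial error that may remain, $\beta$ is the allowance for noise, and $\gamma$ bounds the probability of failure. Taking all three small gives the classical consequence also noted in [3].

**Corollary 1** For every $x_1\in\mathbb R^n$, $x_k\to x^*$ in probability.

## 3 Proof of Theorem 1

Put $e_k\doteq x_k-x^*$. Central differences are exact for a quadratic function:

$$f(x_k+c_k\psi_i)-f(x_k-c_k\psi_i)=2c_k\,\psi_i^THe_k .$$

Hence (1) reads

$$e_{k+1}=\left(I-\frac Hk\right)e_k-w_k,\qquad w_{k,i}\doteq\frac{\epsilon^+_{k,i}-\epsilon^-_{k,i}}{2k^{5/6}}. \tag{4}$$

The symmetric matrix $I-H/k$ has its eigenvalues in $[0,\,1-1/(2k)]$. The vector $w_k$ has mean zero, is independent of $e_k$, and satisfies $\mathbb E\|w_k\|^2=n\sigma^2/(2k^{5/3})$. Since variances of independent vectors add, the squared bias $m_k\doteq\|\mathbb Ee_k\|^2$ and the variance $v_k\doteq\mathbb E\|e_k-\mathbb Ee_k\|^2$ obey

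$$m_{k+1}\le\left(1-\frac1{2k}\right)^2m_k,\qquad m_1=\|e_1\|^2, \tag{5}$$

$$v_{k+1}\le\left(1-\frac1{2k}\right)^2v_k+\frac{n\sigma^2}{2k^{5/3}},\qquad v_1=0. \tag{6}$$

One lemma covers both recursions.

**Lemma 1** Let $2/3\le p\le1$ and $C\ge0$. If $u_1\le C$ and

$$u_{k+1}\le\left(1-\frac1{2k}\right)^2u_k+\frac{(1-p)\,C}{k^{1+p}}\qquad(k\ge1),$$

then $k^pu_k\le C$ for all $k\ge1$.

*Proof:* Suppose that $k^pu_k\le C$, and put $t=1/k$. By Bernoulli's inequality $(1+t)^p\le1+pt$,

$$\begin{aligned}
(k+1)^pu_{k+1}&\le C\,(1+t)^p\left[(1-t/2)^2+(1-p)t\right]\\
&\le C\,(1+pt)\left[1-pt+t^2/4\right]\\
&=C\left[1-\frac{t^2}4\left(4p^2-pt-1\right)\right]\le C,
\end{aligned}$$

where the last step holds because $4p^2-pt\ge p(4p-1)\ge\frac23\cdot\frac53>1$. $\square$

Apply the lemma to (5) with $p=1$, $C=\|e_1\|^2$, and to (6) with $p=2/3$, $C=3n\sigma^2/2$. Together with (2), this gives

$$m_{\bar k}\le\frac{\|e_1\|^2}{\bar k}\le\alpha^2\|e_1\|^2,\qquad v_{\bar k}\le\frac{3n\sigma^2}{2\bar k^{2/3}}\le\beta^2\gamma. \tag{7}$$

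By Markov's inequality, $\mathbb P(\|e_{\bar k}-\mathbb Ee_{\bar k}\|>\beta)\le v_{\bar k}/\beta^2\le\gamma$. So, with probability at least $1-\gamma$,

$$\|e_{\bar k}\|\le\|\mathbb Ee_{\bar k}\|+\|e_{\bar k}-\mathbb Ee_{\bar k}\|\le\alpha\|e_1\|+\beta .$$

This is (3), and the proof of Theorem 1 is complete. $\square$

We close the section with two comparisons, neither of which is needed for the proof.

The argument in [3] introduces the transition matrices $\Phi(k,j)=\prod_{\ell=j}^{k-1}(I-H/\ell)$ and expands the covariance matrix of $e_k$ in terms of them. It bounds the products by an exponential and an integral, passes to traces, and bounds the remaining sum by a second integral. Lemma 1 replaces all of these steps. It also avoids two places where that calculation needs repair.

- The noise of step $j$ is propagated by $\Phi(k,j+1)$, whereas [3] uses $\Phi(k,j)$. At $k=2$, the covariance matrix is $\sigma^2I/2$, while the printed formula gives $\sigma^2(I-H)^2/2$. With the index corrected, the sum to be bounded grows from $\sum_{j<k}j^{-2/3}$ to $\sum_{j<k}(j^{-2/3}+j^{-5/3})$.
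- The sum $\sum_{j<k}j^{-2/3}$ is bounded above in [3] by $\int_1^kx^{-2/3}dx$, but it exceeds this integral for every $k\ge2$.

That route therefore needs a finer estimate of the sum. The theorem itself is correct as stated, as shown above.

The non-asymptotic Chung lemma [8, Lemma 2.4(b)], with exponent $2/3$, treats recursions of the form

$$u_{k+1}\le\left(1-\frac b{k+\delta}\right)u_k+\frac D{(k+\delta)^{5/3}},\qquad b>\frac23,$$

and its bound has leading constant $D/(b-2/3)$. For these coefficients to dominate those of (6) for all $k$, we need $b\le1$ and $D\ge n\sigma^2/2$. Moreover, $b=1$ forces $\delta>0$ and hence $D>n\sigma^2/2$. The resulting constant is thus always larger than $3n\sigma^2/2$. Lemma 1 avoids this loss by keeping the factor $(1-t/2)^2$ intact. Its term $t^2/4$ is absorbed by the term $-p^2t^2$ in $(1+pt)(1-pt)$.

## 4 Numerical Example

Take $n=4$, $\sigma^2=0.01$, $\gamma=0.01$, and $\beta=0.1$, as in [3], and let $\alpha=0.01$. Then $\tau_1=10{,}000$ and $\tau_2=600^{3/2}$, so $\bar k=14{,}697$ suffices.

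To see how much the induction gives away, let $H=I/2$, for which (6) is an equality. Let $r_k\in[0,1]$ be the ratio of $v_k$ to its bound $3n\sigma^2/(2k^{2/3})$. For $k=2,3,4,5$, this ratio is approximately $0.53$, $0.61$, $0.65$, $0.67$. In general, (6) gives

$$1-r_{k+1}=\left(1-\frac1{3k}\right)(1-r_k)+O(k^{-2}).$$

Since $\sum k^{-1}$ diverges and $\sum k^{-2}$ converges, $r_k\to1$. Thus the constant $3/2$ in the variance bound of (7) cannot be lowered.

## 5 Concluding Remarks

The stopping rule of Wada and Fujisaki, with its original constants, follows from one step of the error dynamics, one scalar induction, and Markov's inequality. Its two thresholds $\tau_1$ and $\tau_2$ come from the cases $p=1$ and $p=2/3$ of the same lemma. The intermediate values of $p$ cover other difference widths with no further work. For $c_k=k^{-\theta}$ with $0<\theta\le1/6$, taking $p=1-2\theta$ and $C=n\sigma^2/(4\theta)$ for the variance proves (3) with $\tau_2=\bigl(n\sigma^2/(4\theta\beta^2\gamma)\bigr)^{1/(1-2\theta)}$.
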